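# Optimal Few-Bit Derivatives Make Backpropagation Unstable, and Stability Costs Less Than 0.3 Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate backpropagation saves memory by keeping GELU or SiLU in the forward pass and using a $k$-bit step function as its derivative in the backward pass. One might expect the most accurate step function to be the safest. We prove that the least-squares optimal $k$-bit derivative is unstable for every $k\ge2$. At every depth there is a dataset that wide networks fit by exact backpropagation, but on which this derivative drives the loss arbitrarily high at any learning rate. The less accurate ReGELU2 and ReSiLU2 reach zero loss on all normalized data once their middle threshold is rounded to zero. We then bound the price of stability. For large $k$, every stable derivative has a squared error larger than the optimum by a constant factor, and a factor $3/2+o(1)$ is attainable. Stability thus costs a positive fraction of a bit per element, and less than $0.3$ bit.

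## 1 Introduction

Backpropagation (BP) through GELU or SiLU stores the input of the activation function. If the derivative is replaced by a step function with $2^k$ levels, then $k$ bits per element suffice. Novikov et al. (2022) choose the step function closest to the true derivative in $L^2$. Yang et al. (2024), in their Approximate Backpropagation (Approx-BP), instead bring its *primitive* close to the activation function. This yields the 2-bit rules ReGELU2 and ReSiLU2.

Appendix I of Yang et al. compares the two designs. The rule that matches the derivative, called ReGELU2-d, performs slightly worse than ReGELU2. Their convergence theorem does not separate the two, since it sees only the size of the gradient error and stops at a floor set by that error. This leads us to ask: ***can a few-bit derivative be both as accurate as possible and guaranteed to fit the training data?***

We answer this for wide networks with normalized inputs, where exact BP always fits the data. The answer is no, except with a single bit. Our results are as follows.

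- **Optimal rules are unstable.** For GELU and SiLU and every $k\ge2$, each least-squares optimal $k$-bit derivative is unstable (Theorem 5.1).
- **Nearly optimal rules are unstable too.** For large $k$, stability raises the squared error by a factor bounded away from $1$ (Theorem 5.2).
- **The price is small.** We construct stable rules for which this factor is at most $3/2+o(1)$ (Theorem 5.2).

Our tool is a test that reduces stability to the sign of a cosine sum (Theorem 4.1). It also separates ReGELU2 from ReGELU2-d.

## 2 Related Work

### 2.1 Few-Bit Backward Passes

Novikov et al. (2022) compute optimal step approximations of activation derivatives by dynamic programming and evaluate them experimentally. Yang et al. (2024) show that the squared gradient norm falls to $6\sigma^2$, where $\sigma^2$ bounds the mean squared gradient error. Neither work determines whether a given rule reaches zero loss. We decide this for the rules of both papers, in the narrower setting of wide networks.

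### 2.2 Surrogate Gradients

Yin et al. (2019) compare three surrogates for a shallow network with binary activations and show that the choice affects stability. The closest analysis to ours is that of Eilers et al. (2024), who extend the neural tangent kernel of Jacot et al. (2018) to surrogate gradients. Their training theorem assumes a Lipschitz surrogate and a positive definite kernel.

Our test uses their kernel, Hermite expansions as in Daniely et al. (2016), a theorem of Schoenberg (1938), and the perturbation argument of Du et al. (2019) and Lee et al. (2019). Our main subject is what positivity demands of a quantizer.

### 2.3 Quantization and Positive Definite Functions

The optimality conditions for a scalar quantizer go back to Max (1960) and Lloyd (1982), and its asymptotic error to Panter and Dite (1951). We also use two classical ideas about nonnegative Fourier transforms. One is the Fejér-type bound on coefficients (see Boas and Kac, 1945). The other is Wiener's observation that energy near the origin controls energy elsewhere (see Shapiro, 1975). We know of no earlier study of optimal quantization under this positivity constraint.

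## 3 Preliminary

### 3.1 Activation Functions and Backward Rules

Throughout, $h(x)=xF(x)$, where $F$ is the standard normal (GELU) or logistic (SiLU) distribution function, with density $p$. The function $h'-\frac12$ is odd, and $h''$ is even. With $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$, the transform of $h''$ is $H=\hat p-\xi\hat p'$. Explicitly,
$$
H(\xi)=(1+\xi^2)e^{-\xi^2/2}\qquad\text{or}\qquad H(\xi)=\frac{(\pi\xi)^2\cosh\pi\xi}{\sinh^2\pi\xi}.
$$
In both cases $H>0$.

A *rule* is a step function
$$
s(x)=s_-+\sum_i a_i\mathbf 1\{x>c_i\}
$$
with finitely many distinct thresholds $c_i$ and nonzero jumps $a_i$. Write $s_+=s(+\infty)$. A rule with at most $m=2^k$ levels needs $k$ bits per element. The rules of Yang et al. have $s_-=0$ and $s_+=1$. We define the *error* and the *symbol* of $s$ by
$$
\mathcal E(s)=\int_{\mathbb R}(s-h')^2dx,\qquad M(\xi)=\sum_i a_i\cos(c_i\xi).
$$

### 3.2 Training

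Consider a network with $L$ hidden layers of width $n$:
$$
u^1=W^1x,\qquad u^{l+1}=\sqrt{2/n}\;W^{l+1}h(u^l),\qquad f(x)=u^{L+1}\in\mathbb R .
$$
All weights start as independent standard Gaussians. The layers in a set $\mathcal T\subseteq\{1,\dots,L+1\}$ are trained, and the others are frozen. We require $\mathcal T$ to contain some $l\le L$, since otherwise the rule is never used.

A *dataset* consists of labels $y_1,\dots,y_N$ and pairwise non-parallel inputs $x_1,\dots,x_N$ of equal norm, as after a normalization layer. The dimension and the common norm are arbitrary. Approx-BP runs gradient descent on $\mathcal L=\frac12\sum_a(f(x_a)-y_a)^2$ with learning rate $\eta$, using $s$ in place of $h'$ in the backward pass.

**Definition 3.1.** A rule is *stable* if, for every $L$, $\mathcal T$ and dataset, there are $\lambda,\eta_0>0$ such that for each $0<\eta\le\eta_0$,
$$
\mathbb P\big[\mathcal L_t\le(1-\eta\lambda)^t\mathcal L_0\ \text{ for all }t\big]\to1\qquad(n\to\infty).
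$$
It is *unstable* if, for every $L$ and $\mathcal T$, there are inputs as above such that, for all labels and all $\eta>0$, $\sup_t\mathcal L_t\to\infty$ in probability.

## 4 Stability of Approximate Backpropagation

Section 4.1 states the stability test, which is proved in Appendix A. Section 4.2 applies it to the published 2-bit rules.

### 4.1 A Test on the Symbol

**Theorem 4.1.** *Consider the following conditions on a rule $s$.*

**A1.** $s_+>\max\{0,s_-\}$.

**A2.** $s(x)+s(-x)\ge0$ *for almost every $x$.*

*(a) Under A1 and A2, if $M\ge0$ on $\mathbb R$, then $s$ is stable.*

*(b) Under A1, if $M$ takes a negative value, then $s$ is unstable.*

The proof of (a) also covers exact BP, with $H$ in place of $M$. Exact BP therefore fits every dataset produced by (b).

The same test governs a fine-tuning problem with finite width and non-random weights. Let
$$
f_b(x)=\sum_{i=1}^Nv_i\,h(w_i^\top x+b_i),\qquad x\sim\mathcal N(0,I),
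$$
where $v_i\neq0$ and the $w_i$ are pairwise non-parallel with equal norms. Take the labels from $f_0$ and tune only the biases, by the Approx-BP flow $\dot b_i=-v_i\,\mathbb E[(f_b-f_0)\,s(w_i^\top x+b_i)]$.

**Corollary 4.2.** *In case (a), the exact solution $b=0$ is locally exponentially stable for all such weights. In case (b), there are such weights for which it is an unstable equilibrium.*

### 4.2 ReGELU2, ReSiLU2 and ReGELU2-d

ReGELU2 has jumps $(-0.049,\,1.098,\,-0.049)$ at $(-3.186,\,-0.001,\,3.191)$. ReSiLU2 has jumps $(-0.041,\,1.081,\,-0.040)$ at $(-6.305,\,-0.001,\,6.326)$.

**Proposition 4.3.** *With the middle threshold set to $0$, ReGELU2 and ReSiLU2 are stable. ReGELU2-d is unstable, with or without this change.*

*Proof.* The first two rules satisfy A1 and A2, and
$$
M(\xi)=1+|a_1|(1-\cos c_1\xi)+|a_3|(1-\cos c_3\xi)\ge1 .
$$
ReGELU2-d has jumps $(0.3247,\,0.3481,\,0.3272)$ at $(-0.4536,\,-0.0011,\,0.4488)$, which gives $M(7)<-0.3$ in both cases. ∎

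The rounding is needed for the exact statement, because a symbol has mean zero unless $0$ is a threshold. Its numerical effect is negligible: the unrounded symbols of ReGELU2 and ReSiLU2 are positive for $|\xi|\le1000$.

## 5 Accuracy versus Stability

We first show that the instability of ReGELU2-d persists with any larger number of bits. We then measure the accuracy that must be given up to remove it.

### 5.1 Optimal Rules Are Unstable

Fix $0<B\le\infty$, and consider minimizing $\int_{-B}^B(s-h')^2$ over rules with thresholds in $(-B,B)$. Novikov et al. use $B=10$, and the objective of ReGELU2-d has $B=\infty$. The thresholds cut $(-B,B)$ into *cells*. Varying one level or one threshold shows that a minimizer satisfies the Lloyd–Max conditions:

**L1.** Each level is the mean of $h'$ on its cell, or the limit of $h'$ if the cell is unbounded.

**L2.** At each threshold $c$, the average of the two adjacent levels is $h'(c)$.

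**Theorem 5.1.** *For GELU and SiLU, every rule that has at least two thresholds and satisfies L1 and L2 is unstable. In particular, every least-squares optimal $k$-bit rule with $k\ge2$ is unstable.*

The restriction on $k$ is sharp. The optimal 1-bit rule on $\mathbb R$ is the derivative of ReLU, which has $M\equiv1$ and is stable.

The obstruction is arithmetic. If $M\ge0$ and the jumps at $\pm c$ exceed $1/\sqrt2$ times the jump at $0$, then $2c$ or $-2c$ must also be a threshold. An optimal rule has such jumps next to the origin. But its cells widen as $h'$ flattens, so it misses $\pm2c$. Appendix B gives the proof.

### 5.2 The Price of Stability

Theorem 5.1 leaves open whether a negligible adjustment could restore stability. Let $\mathcal E^*(m)$ be the infimum of $\mathcal E$ over rules with at most $m$ levels, and let $\mathcal E_{\rm st}(m)$ be the infimum over the stable ones. Put
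$$
A=\int_{\mathbb R}|h''|^{2/3}dx,\qquad P=A^3/12 .
$$
The classical high-resolution formula is $m^2\mathcal E^*(m)\to P$. It also follows from Appendices C and D.

**Theorem 5.2.** *For GELU and SiLU,*
$$
P<\liminf_{m\to\infty}m^2\mathcal E_{\rm st}(m)\le\limsup_{m\to\infty}m^2\mathcal E_{\rm st}(m)\le\tfrac32P .
$$
*Moreover, there is $c_0>0$ such that, for all large $m$, every rule with at most $m$ levels and error at most $(1+c_0)\mathcal E^*(m)$ is unstable.*

One more bit divides the error by four. Matching the optimal error with a stable rule therefore takes, asymptotically, a positive number of extra bits that is at most $\frac12\log_2\frac32<0.3$.

The lower bound (Appendix C) compares two places on the line. A nearly optimal rule has long cells where $h''$ is small, so its error there contains frequencies that are almost absent near the origin. Wiener's inequality forbids this when $M\ge0$.

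The upper bound (Appendix D) supplies the missing frequencies in a very short interval around the origin, where they need few thresholds. Staggering the thresholds of the two half-lines by half a cell reduces the cost of this correction to $P/2$.

## 6 Conclusion

For few-bit backward passes, optimal accuracy and guaranteed convergence are incompatible from two bits on. A fraction of a bit restores the guarantee asymptotically.

These are worst-case results for wide networks and for the bias-tuning model of Corollary 4.2, and we report no experiments. The instability can be slow: the symbol of ReGELU2-d first turns negative near $\xi=4.73$, where $H\approx3\times10^{-4}$. We do not claim that it causes the accuracy gap observed by Yang et al. The exact constant in Theorem 5.2 remains open, as does the stability of primitive matching for $k\ge3$.

## A Proof of the Stability Test

### A.1 Reduction to a Kernel

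For $\sigma\in\{h',s\}$, let $J_\sigma(\theta)$ be the matrix whose $a$-th row is the gradient of $f(x_a)$ in the trained weights, computed with $\sigma$ in the backward pass. Put $z^0=x$, $z^l=\sqrt{2/n}\,h(u^l)$, and
$$
v^L=\sqrt2\,(W^{L+1})^\top,\qquad d^l=\sigma(u^l)\odot v^l,\qquad v^{l-1}=\sqrt{2/n}\,(W^l)^\top d^l .
$$
The block of the row belonging to $W^l$ is $d^l(z^{l-1})^\top/\sqrt n$ for $l\le L$, and $z^L$ for $l=L+1$.

We use the Master Theorem of G. Yang (2020) in the following form. Suppose the nonlinearities are polynomially bounded, not necessarily continuous, and the output weights are centered and independent of the others. Then coordinate averages of polynomially bounded functions of the forward and backward vectors converge almost surely at initialization. The limits are the Gaussian expectations obtained by treating each $W^\top$ as independent of $W$.

Hence $\|J_\sigma(\theta_0)\|$ converges, and $J_{h'}(\theta_0)J_s(\theta_0)^\top\to\Theta$, where
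$$
\Theta_{ab}=\sum_{l\in\mathcal T}\Sigma^l_{ab}\prod_{j=l}^L2D^j_{ab}.\tag{1}
$$
Here
$$
\Sigma^1_{ab}=x_a^\top x_b,\qquad \Sigma^{l+1}_{ab}=2\,\mathbb E\,h(U_a)h(U_b),\qquad D^l_{ab}=\mathbb E\,h'(U_a)s(U_b),
$$
with $U\sim\mathcal N(0,\Sigma^l)$. Each $\Sigma^l$ has a constant diagonal $\tau_l^2$, so $D^l$ and $\Theta$ are symmetric.

We will use the following standard fact.

**(P)** Let $\rho$ be a correlation matrix with off-diagonal entries in $(-1,1)$. A power series with summable nonnegative coefficients, infinitely many of them positive, maps $\rho$ entrywise to a positive definite matrix.

Indeed, the entrywise powers of $\rho$ are positive semidefinite and tend to $I$. Since $h$ is not a polynomial, its Hermite expansion and (P) give $\Sigma^l\succ0$ for all $l\ge2$, by induction.

**Lemma A.1.** *If $\Theta\succ0$, the convergence in Definition 3.1 holds for the dataset. If $\Theta$ has a negative eigenvalue, then $\sup_t\mathcal L_t\to\infty$ in probability, for all labels and all $\eta>0$.*

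*Proof.* We first show, for each fixed $R$ and both choices of $\sigma$, that
$$
\sup_{\|\theta-\theta_0\|\le R}\|J_\sigma(\theta)-J_\sigma(\theta_0)\|\to0\quad\text{in probability.}\tag{2}
$$
Write $\Delta$ for changes from initialization. With probability tending to one, the initial weights satisfy $\|W^l\|_{\rm op}\le3\sqrt n$ for $l\ge2$. Since $h$ is Lipschitz, induction on $l$ gives
$$
\|z^l\|\le C,\qquad \|\Delta u^l\|\le C,\qquad \|\Delta z^l\|\le C/\sqrt n
$$
throughout the ball. Thus at most $C^2/\varepsilon^2$ coordinates of $u^l$ move by more than $\varepsilon$. For any $T$, with $u^l$ and $v^l$ taken at initialization,
$$
\frac{\|\Delta\sigma(u^l)\odot v^l\|^2}{n}\le\frac Cn\sum_\alpha(v^l_\alpha)^2\Big(\varepsilon^2+\mathbf 1\{\min_i|u^l_\alpha-c_i|\le\varepsilon\}+\mathbf 1\{|v^l_\alpha|>T\}\Big)+\frac{CT^2}{\varepsilon^2n}.
$$
By the Master Theorem, the limit of the right side is arbitrarily small for small $\varepsilon$ and large $T$. Also $\|\Delta v^L\|\le C$ and $\|\Delta v^{l-1}\|\le C+C\|\Delta d^l\|$. Downward induction gives $\|\Delta d^l\|=o(\sqrt n)$, which proves (2).

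Let $r_t$ be the residual vector, so that $\theta_{t+1}=\theta_t-\eta J_s(\theta_t)^\top r_t$. While the iterates stay in the ball, integration along each step gives
$$
r_{t+1}=(I-\eta\Theta-\eta E_t)\,r_t,\qquad \sup_t\|E_t\|\to0\ \text{in probability}.
$$
Moreover, $r_0$ converges in law to $\mathcal N(-y,\Sigma^{L+1})$.

Suppose $\Theta$ has least eigenvalue $\lambda>0$, and let $\eta\le1/\|\Theta\|$. With probability tending to one, each step inside the ball contracts $\|r_t\|$ by a factor $1-\eta\lambda/2$. The total length of these steps and the next one is at most $2C\|r_0\|/\lambda$, where $C$ bounds $\|J_s\|$ and does not depend on $R$. So the iterates never leave the ball if $R$ exceeds this length. Tightness of $r_0$ gives the first claim.

Now suppose $\Theta e=-\lambda e$ with $\lambda>0$ and $\|e\|=1$. Given $t$ and a bound on $\|r_0\|$, the recursion confines the first $t$ steps to a fixed ball. Hence
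$$
e^\top r_t=(1+\eta\lambda)^t\,e^\top r_0+o_{\mathbb P}(1).
$$
The limit law of $e^\top r_0$ has no atom. Taking $t$ large gives the second claim. ∎

### A.2 Nonnegative Symbols

Let $Z$ be standard normal with density $\varphi$, and put $\tau=\tau_l$. The Hermite expansion gives
$$
D^l_{ab}=\sum_{j\ge0}\frac{\alpha_j\beta_j}{j!}\Big(\frac{\Sigma^l_{ab}}{\tau^2}\Big)^j,\qquad \alpha_j=\mathbb E\,h'(\tau Z)\mathrm{He}_j(Z),\quad\beta_j=\mathbb E\,s(\tau Z)\mathrm{He}_j(Z).
$$
We have $\alpha_0=\frac12$, and $\beta_0\ge0$ by A2. Since $h'-\frac12$ is odd, $\alpha_j=0$ for even $j\ge2$.

For $j=2i+1$, the identity $\int_y^\infty\mathrm{He}_j\,\varphi=\varphi^{(2i)}(y)$ and Fourier inversion give
$$
\beta_j=\frac{(-1)^i}{2\pi}\int\omega^{2i}e^{-\omega^2/2}M(\omega/\tau)\,d\omega .
$$
The same formula with $H$ in place of $M$ gives $\alpha_j$. By A1, $M(0)>0$. So if $M\ge0$, then $\alpha_j\beta_j>0$ for all odd $j$.

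By (P), every $D^l$ is positive definite. The Schur product theorem and (1) give $\Theta\succ0$. Lemma A.1 now proves Theorem 4.1(a).

### A.3 Symbols with a Negative Value

Fix distinct points $\zeta_1,\dots,\zeta_N$ in a Euclidean space. Take the inputs $x_a=(\sqrt{\tau^2-\|\zeta_a\|^2},\,\zeta_a)$ and let $\tau\to\infty$.

Fix $a,b$ and put $t=\|\zeta_a-\zeta_b\|$. In layer $l$, write $U_a=Y+\Delta/2$ and $U_b=Y-\Delta/2$. Then $Y$ and $\Delta$ are independent centered Gaussians. We claim that in every layer
$$
\tau_l^2=\tau^2+O(1),\qquad \mathbb E\Delta^2\to t^2 .\tag{3}
$$
This holds for $l=1$. The first statement passes to the next layer because $h(x)^2-\max(x,0)^2$ is bounded. The second passes because $h'$ tends to $0$ and $1$ at the two ends of the line, so $2\,\mathbb E(h(U_a)-h(U_b))^2\to t^2$ by dominated convergence. In particular, $\Sigma^l_{ab}=\tau^2+O(1)$.

The density of $Y$, multiplied by $\sqrt{2\pi}\,\tau$, is bounded and tends to $1$. Therefore
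$$
\sqrt{2\pi}\,\tau\,\big(D^l_{ab}-s_+/2\big)\to\Psi(t):=\mathbb E\,\psi(tZ),
$$
where
$$
\psi(\Delta)=\int\big[h'(y+\Delta/2)\,s(y-\Delta/2)-s_+\mathbf 1\{y>0\}\big]dy .
$$
Dominated convergence applies because the integrand is bounded and decays exponentially beyond $|y|=C+|\Delta|$.

Shifting $y$ by $\Delta/2$ and differentiating twice gives $\psi''(\Delta)=-\sum_ia_ih''(c_i+\Delta)$. The even part of this function is $-\frac1{2\pi}\int HM\cos(\xi\Delta)\,d\xi$. Hence
$$
\Psi(0)-\Psi(t)=\frac1{2\pi}\int H(\xi)M(\xi)\,\frac{1-e^{-t^2\xi^2/2}}{\xi^2}\,d\xi .\tag{4}
$$
Substituting into (1), we obtain
$$
\Theta_{ab}=C_1\tau^2+C_2\,\tau\,\Psi(\|\zeta_a-\zeta_b\|)+o(\tau),\qquad C_2=\sqrt{2/\pi}\sum_{l\in\mathcal T}(L+1-l)\,s_+^{L-l}>0,
$$
with $C_1$ independent of $a$ and $b$.

Suppose that $\sum_{a,b}e_ae_b\Psi(\|\zeta_a-\zeta_b\|)\ge0$ for all finite configurations in all dimensions and all $e$ with $\sum_ae_a=0$. Schoenberg's theorem then says that $r\mapsto\Psi(0)-\Psi(\sqrt r)$ has a completely monotone derivative. That derivative is thus the Laplace transform of a positive measure. By (4), it equals $\frac1{4\pi}\int HMe^{-r\xi^2/2}d\xi$. Uniqueness of Laplace transforms forces $HM\ge0$.

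So if $M$ takes a negative value, some configuration and some $e$ violate the inequality. For large $\tau$, both $e^\top\Theta e$ and $e^\top D^1e$ are then negative. Lemma A.1 proves Theorem 4.1(b). ∎

*Proof of Corollary 4.2.* The linearization of the flow at $b=0$ is $-\mathrm{diag}(v)\,D^1\,\mathrm{diag}(v)$, where $D^1$ is computed with the $w_i$ as inputs. Its signature is given by Sections A.2 and A.3. ∎

## B Proof of Theorem 5.1

An optimal rule with a budget of at least three levels has at least two thresholds, since otherwise splitting a cell would lower the error. It therefore suffices to prove the first statement.

The function $h(x)-x/2$ is even and strictly increasing in $|x|$. So L1 gives $s_+>\frac12>s_-$, and A1 holds. By Theorem 4.1(b), it remains to derive a contradiction from $M\ge0$.

Let $a(c)$ be the jump at $c$, taken as $0$ when $c$ is not a threshold. Let $\langle\cdot\rangle$ denote the limit of averages over $[-T,T]$ as $T\to\infty$. Then
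$$
\langle M(\xi)\cos c\xi\rangle=\tfrac12\big(a(c)+a(-c)\big).\tag{5}
$$
Since $M\ge0$, each of these numbers is at most $a(0)$ in absolute value. They do not all vanish, because $M(0)>0$. Thus $0$ is a threshold.

**Step 1: the three central jumps.** Let $(-c',0)$ and $(0,c)$ be the cells adjacent to $0$. Since $h(x)/x=F(x)$, their levels are $F(-c')$ and $F(c)$. Condition L2 at $0$ gives $c'=c$. There is a second threshold, so $c<B$ and both $\pm c$ are thresholds. As $h'(c)=F(c)+cp(c)$, condition L2 at $\pm c$ gives
$$
a(0)=2F(c)-1,\qquad a(c)=a(-c)=2cp(c).\tag{6}
$$

**Step 2: an upper bound on $c$.** We have $h''(x)=p(x)(2-x^2)$ for GELU and $h''(x)=p(x)(2-x\tanh\frac x2)$ for SiLU. So $h''$ is positive and strictly decreasing on some $[0,x_*)$, and negative on $(x_*,\infty)$. We use the following values. The minimum in the table is attained at an endpoint, since $xp(x)$ is log-concave.

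| | $x_*$ | $h'(x_*)$ | $\bar c$ | $F(\bar c)$ | $\min_{[\bar c,x_*]}2xp(x)$ | $p(\bar c)/p(0)$ |
|---|---|---|---|---|---|---|
| GELU | $\sqrt2$ | $<1.13$ | $0.7$ | $>0.758$ | $>0.415$ | $>0.78$ |
| SiLU | in $(2.39,2.40)$ | $<1.11$ | $1.1$ | $>0.750$ | $>0.366$ | $>0.74$ |

The level to the right of $c$ is $F(c)+2cp(c)$. By L1 it is at most $\sup_{x\ge c}h'(x)$. It exceeds $h'(c)$, which rules out $c\ge x_*$. For $c\in[\bar c,x_*]$ it exceeds $h'(x_*)$, by the table. Hence $c<\bar c$, and consequently
$$
2c<x_*,\qquad \frac{a(c)}{a(0)}=\frac{cp(c)}{\int_0^cp}\ge\frac{p(\bar c)}{p(0)}>\frac1{\sqrt2}.\tag{7}
$$

**Step 3: $\pm2c$ are not thresholds.** Suppose the cell to the right of $c$ ends at $c_2\le2c$. On $[0,2c]$, the strictly concave function $h'$ lies below its tangent at $c$. Averaging over $(0,c)$ and $(c,c_2)$ shows that the two levels sum to less than
$$
2h'(c)+\tfrac12h''(c)(c_2-2c)\le2h'(c).
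$$
This contradicts L2, so $a(2c)=0$. The rule $1-s(-x)$ also satisfies L1 and L2, so $a(-2c)=0$.

**Step 4: the contradiction.** Expand $(1-\sqrt2\cos c\xi)^2=2-2\sqrt2\cos c\xi+\cos2c\xi$. By (5)–(7),
$$
0\le\big\langle M(\xi)(1-\sqrt2\cos c\xi)^2\big\rangle=2a(0)-2\sqrt2\,a(c)<0 .\qquad∎
$$

## C Proof of the Lower Bound in Theorem 5.2

A rule with finite error has $s_-=0$ and $s_+=1$, so it is unstable unless $M\ge0$. Suppose that, along a sequence $m\to\infty$, there are rules with at most $m$ levels such that
$$
M\ge0,\qquad \limsup m^2\mathcal E(s)\le P .
$$
We derive a contradiction, which proves the strict inequality and the last assertion of the theorem. Put $e=s-h'$.

**Step 1: the cells of a nearly optimal rule.** Let $X$ be a finite union of compact intervals on which $h''\ne0$. Since $\|e\|_2\to0$, the lengths of the cells meeting $X$ tend to zero uniformly. For $x$ in such a cell $I$, let $\ell(x)=m|I|$, and let $b(x)$ be $m$ times the mean of $e$ on $I$. Splitting the error on each cell into variance and squared mean gives
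$$
m^2\mathcal E(s)\ge\int_X\Big[(1-o(1))\frac{(h'')^2\ell^2}{12}+b^2\Big].
$$
Counting cells gives $\int_X\ell^{-1}\le1$.

Let $\ell_*=A|h''|^{-2/3}$. Strong convexity in $\ell$ gives
$$
\frac{(h'')^2\ell^2}{12}+\frac{A^3}{6\ell}\ge\frac{A^2|h''|^{2/3}}4+\frac{(h'')^2(\ell-\ell_*)^2}{12}.
$$
Integrate over $X$ and then enlarge $X$. Since $P+A^3/6=A^3/4$, we obtain
$$
\ell\to\ell_*\quad\text{and}\quad b\to0\quad\text{in }L^2(X),\ \text{for every such }X.\tag{8}
$$
The same inequalities show that $\liminf m^2\mathcal E^*(m)\ge P$.

**Step 2: Wiener's inequality.** Fix an even $\kappa\in C_c^\infty(-1,1)$ with $\int\kappa=1$ and $\hat\kappa\ge0$. For a large constant $\Lambda$, put $r=\Lambda/m$ and $\kappa_r=r^{-1}\kappa(\cdot/r)$. Define
$$
e_o(x)=\tfrac12\big(e(x)-e(-x)\big),\qquad q=e_o*(\kappa_r)' .
$$
Then $\hat q(\xi)=(M-H)(\xi)\,\hat\kappa(r\xi)$.

The negative part of $M-H$ is at most $H$, and it is also at most $|\xi\hat e_o(\xi)|$. Use the second bound for $|\xi|\le T$ and the first for $|\xi|>T$, with $T$ large. It follows that this negative part tends to $0$ in $L^2$. So $q$ differs by $o(1)$ in $L^2$ from a real function $q_+$ with $\hat q_+\ge0$.

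Both $q_+^2$ and the tent function $V(x)=(1-|x|/(2t))_+$ have nonnegative transforms. By Parseval's identity, $\int q_+^2\,V(\cdot-x_0)\le\int q_+^2\,V$. Thus, for fixed $x_0$ and $t>0$,
$$
\|q\|_{L^2(x_0-t,\,x_0+t)}\le\sqrt2\,\|q\|_{L^2(-2t,\,2t)}+o(1).\tag{9}
$$

**Step 3: $q$ is small near the origin.** Let $\ell_0=2\max_{[-1,1]}\ell_*$. On each cell inside $[-1,1]$ with $\ell\le\ell_0$, let $U$ be the primitive of $e-b/m$ that vanishes at both endpoints. Put $U=0$ elsewhere. Then $|U|\le C/m^2$, and on $[-\frac34,\frac34]$,
$$
m|e-U'|\le|b|+C\ell\,\mathbf 1\{\ell>\ell_0\}\le|b|+2C|\ell-\ell_*| .
$$
By (8), the right side tends to $0$ in $L^2$.

Now $\|(\kappa_r)'\|_1\le Cm/\Lambda$ and $\|(\kappa_r)''\|_1\le Cm^2/\Lambda^2$. Hence on $[-\frac12,\frac12]$, the function $q$ is the sum of a term bounded by $C_0\Lambda^{-2}$ and a term that is $o(1)$ in $L^2$. The constant $C_0$ does not depend on $\Lambda$.

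**Step 4: $q$ is larger where cells are long.** Choose $x_0$ with $\ell_*(x_0)=10\Lambda$. Choose $t\le\frac14$ so that $8\Lambda\le\ell_*\le12\Lambda$ on $I_0=[x_0-t,x_0+t]$.

In any cell, the points within $r$ of an endpoint make up a fraction at most $2\Lambda/\ell$. By (8), such points make up at most a fraction $\frac14+o(1)$ of $I_0$, and likewise of $-I_0$. So on a subset of $I_0$ of measure at least $t-o(1)$, neither $x$ nor $-x$ is within $r$ of a threshold. On that subset,
$$
q=-h''*\kappa_r=-h''+o(1),\qquad (h'')^2=(A/\ell_*)^3\ge\big(A/(12\Lambda)\big)^3 .
$$
Inequality (9) and Step 3 now give $t\,(A/(12\Lambda))^3\le8t\,C_0^2\Lambda^{-4}$. This is false for large $\Lambda$. ∎

## D Construction of Accurate Stable Rules

We prove the upper bound in Theorem 5.2. Fix a small $\varepsilon>0$, then a block width $w$ that is small in terms of $\varepsilon$, and let $m\to\infty$. All thresholds lie on $\delta\mathbb Z$, where $\delta=\varepsilon/m$. Constants in $O(\varepsilon)$ depend only on $h$, while those in $O(\delta^2)$ may depend on $\varepsilon$ and $w$. In this appendix, $n$ is a lattice index.

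**Step 1: blocks.** Let $\chi$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. For $j\ge0$, put $g_j(x)=h''(x)\chi(x/w-j)$. Then
$$
h''(x)=\sum_{j\ge0}\big[g_j(x)+g_j(-x)\big].
$$

**Step 2: majorants supported near the origin.** The function $Q(x)=(1-|x|)_+^2$ has transform $4(\xi-\sin\xi)/\xi^3$. This is bounded above and below by positive multiples of $(1+\xi^2)^{-1}$.

The function $(1+\xi^2)|\hat\chi|$ is even, continuous and vanishes at infinity. It can therefore be approximated uniformly by $(1+\xi^2)\hat G_*$ with $G_*\in C_c^\infty$ real and even. Adding a small multiple of $Q$ to $G_*$ gives a compactly supported even function $G$ with
$$
\hat G\ge|\hat\chi|,\qquad \|G\|_2\le\|\chi\|_2+\varepsilon\le1+\varepsilon .
$$

The derivatives of $h$ of orders $2$ to $4$ are $O(e^{-|x|/2})$. So, in the variable $y=x/w-j$, the block $g_j$ equals $h''(wj)\chi(y)$ plus a function supported in $[-1,2]$ whose $C^2$ norm is at most $C_\varepsilon we^{-wj/2}$. For a suitable constant $C'_\varepsilon$, the function
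$$
G_j(x)=|h''(wj)|\,G(x/w)+C'_\varepsilon\,we^{-wj/2}Q(x/w)
$$
therefore satisfies $\hat G_j\ge|\hat g_j|$. For small $w$, every $G_j$ is supported in $[-\varepsilon^2,\varepsilon^2]$.

Put $\rho(x)=|h''(x)|^{2/3}/A+\varepsilon/(1+x^2)$ and $\rho_j=\rho(wj)$. We have $\int_{\mathbb R}\rho=1+\pi\varepsilon$ and $\int_0^\infty(h''/\rho)^2\le A^3/2$. Convergence of Riemann sums gives, for small $w$,
$$
2\sum_jw\rho_j\le1+O(\varepsilon),\qquad \max\Big\{\sum_j\frac{\|g_j\|_2^2}{12\rho_j^2},\ \sum_j\frac{\|G_j\|_2^2}{12\rho_j^2}\Big\}\le\frac P2+O(\varepsilon).\tag{10}
$$

**Step 3: threshold patterns.** Let $\ell_j=\lceil1/(\varepsilon\rho_j)\rceil$, so that $1/\ell_j=O(\varepsilon)$. Choose distinct primes $N_j\ge\ell_j^2$ that grow polynomially in $j$. Each $N_j$ is a sum of terms equal to $\ell_j$ or $\ell_j+1$. Hence there is an $N_j$-periodic subset of $\mathbb Z$ with only these gaps.

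Let $\gamma_j$ vanish off this subset, and at each of its points let it equal the average of the two adjacent gaps. Then $\gamma_j$ has mean $1$. Define
$$
\tilde\gamma_j(n)=\gamma_j(n+\lfloor\ell_j/2\rfloor),\qquad \beta_j=\gamma_j+\tilde\gamma_j-2 .
$$
Write $\beta_j(n)=\sum_\omega b_{j,\omega}e^{i\omega n}$ as a finite Fourier series. Put $\beta_j^+(n)=\sum_\omega|b_{j,\omega}|e^{i\omega n}$, which is real and has mean zero.

For a periodic sequence $\beta$ of mean zero, let $S\beta$ be the periodic sequence of mean zero with $S\beta(n)-S\beta(n-1)=\beta(n)$. Along a gap of length $d$, the sequence $S(\gamma_j-1)$ falls from $(d-1)/2$ to $-(d-1)/2$ in unit steps. Adding its shift by half a gap gives a sawtooth with half the period and the same range, up to rounding. Parseval's identity shows that $S\beta_j^+$ and $S\beta_j$ have equal mean squares. Therefore
$$
S(\gamma_j-1)\ \text{and}\ S\beta_j^+\ \text{both have mean square}\ \ \frac{\ell_j^2}{12}+O(\ell_j)=\frac{1+O(\varepsilon)}{12\varepsilon^2\rho_j^2}.\tag{11}
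$$

**Step 4: the rule and its symbol.** Let $J=\lceil\log^2(1/\delta)\rceil$. Take $s_-=0$, and place at $n\delta$ the jump
$$
a(n)=\delta\sum_{j\le J}\Big[g_j(n\delta)\gamma_j(n)+g_j(-n\delta)\tilde\gamma_j(-n)+G_j(n\delta)\beta_j^+(n)\Big].
$$
Each block contributes at most $(1+2\varepsilon)w\rho_jm+1$ thresholds on each side. The terms with $G_j$ contribute at most $2\varepsilon m+1$ in total. By (10), the rule has at most $(1+O(\varepsilon))m$ levels.

Since the cosine is even, the symbol is
$$
\delta\sum_n\cos(n\delta\xi)\sum_{j\le J}\Big[2g_j(n\delta)+g_j(n\delta)\beta_j(n)+G_j(n\delta)\beta_j^+(n)\Big].
$$
By Poisson summation, the terms $2g_j$ contribute $\sum_{l\in\mathbb Z}H(\xi+2\pi l/\delta)\ge0$, up to $O(\delta^2)$ for the omitted blocks. The remaining terms contribute
$$
\sum_{j,\omega,l}\Big[\operatorname{Re}\big(b_{j,\omega}\,\hat g_j\big)+|b_{j,\omega}|\,\hat G_j\Big]\Big(\xi+\frac{2\pi l-\omega}{\delta}\Big)\ge0 .
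$$
Adding $O(\delta^2)$ to $a(0)$ thus makes $M\ge0$ on all of $\mathbb R$.

**Step 5: the error.** Let $g$ be one of the functions $g_j(\pm\,\cdot)$ or $G_j$, and let $\beta$ be $N$-periodic with mean zero. Two summations by parts give, for $x\in(n\delta,(n+1)\delta]$,
$$
\Big|\delta\sum_{i\le n}g(i\delta)\beta(i)-\delta\,g(x)\,S\beta(n)\Big|\le C\delta^2N\,\|S\beta\|_\infty\operatorname{TV}(g'),
$$
where TV denotes total variation. These bounds are summable in $j$, because $g_j$ and $G_j$ decay exponentially in $j$ while the other factors grow polynomially. Combining them with the midpoint rule for $h''$, we get, uniformly in $x$,
$$
s-h'=e_0+e_++e_-+e_c+O(\delta^2).
$$
Here $e_0(x)=h'((n+\frac12)\delta)-h'(x)$, and
$$
e_+(x)=\delta\sum_{j\le J}g_j(x)\,S(\gamma_j-1)(n),\qquad e_c(x)=\delta\sum_{j\le J}G_j(x)\,S\beta_j^+(n).
$$
The term $e_-$ is the analogue of $e_+$ for the reflected blocks.

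In particular, $s_+=1+O(\delta^2)$. Divide $s$ by $s_+$, which preserves $M\ge0$. The rule now equals $0$ or $1$ outside an interval of length $O(J)$, so the remainder term has $L^2$ norm $o(\delta)$. Also $\|s-h'\|_\infty\to0$, which gives A1 and A2. By Theorem 4.1(a), the rule is stable.

It remains to add up the error. We have $m\|e_0\|_2=O(\varepsilon)$. Mean-zero sequences with distinct prime periods are orthogonal, so cross terms between different $j$ vanish in the limit $\delta\to0$. By (10) and (11),
$$
\limsup_{m\to\infty}m^2\|e_\bullet\|_2^2\le P/2+O(\varepsilon)\qquad\text{for each }e_\bullet\in\{e_+,e_-,e_c\}.
$$
The supports of these three functions overlap only inside $[-\varepsilon^2,\varepsilon^2]$. There $|e_\pm|\le C/m$, with $C$ depending only on $h$. Their inner products are therefore $O(\varepsilon)/m^2$, and
$$
\limsup_{m\to\infty}m^2\mathcal E(s)\le\tfrac32P+O(\varepsilon).
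$$
The rule has at most $(1+O(\varepsilon))m$ levels, so letting $\varepsilon\to0$ proves the upper bound. Omitting the terms with $G_j$ removes $e_c$ and gives $\limsup m^2\mathcal E^*(m)\le P$. ∎
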